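# Fully Efficient Rank-Based Tests for Two-Part Mixed Models with an Unknown Scale and Three or More Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated measurements of a bacterial abundance contain many zeros, and the scale on which subject and treatment effects add is unknown. Rank-based tests avoid the choice of a scale, but they can lose most of the information. We show that this loss is avoidable in two-part mixed models. In these models an unknown increasing transformation of the nonzero abundance is the sum of a random subject effect, a treatment effect and an i.i.d. error, with both distributions unknown. Zeros arise either from subject-specific presence probabilities, or from structural absence and a detection limit.

For each mechanism and $K\ge3$ measurements per subject, we construct an exact within-subject permutation test that uses only the truncated ranks. It has the same local asymptotic power as the optimal test of an oracle who knows the transformation and both distributions. We assume differentiability in quadratic mean, a logarithmic moment, and an error characteristic function that vanishes on no interval and, with a detection limit, decays exponentially. We also need a support condition, which holds for error densities with full support and non-lattice subject effects. Under the first mechanism, we show that the result fails for two measurements and for lattice subject effects. The construction is theoretical, since it requires an infinite-dimensional minimization.

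**Keywords:** Adaptive test; Asymptotic relative efficiency; Identifiability; Permutation test; Two-part model.

## 1. Introduction

Longitudinal microbiome studies measure the abundance of each taxon several times in the same subject and ask whether it changes with treatment. The data are skewed, subjects differ greatly from one another, and many observations are zero. Two-part mixed models describe such data with one component for presence and another for the nonzero abundance (Olsen and Schafer, 2001; Berk and Lachenbruch, 2002; Chen and Li, 2016). To fit them, one must choose a transformation or link, an error distribution and a distribution for the subject effects.

Rank-based tests need none of these choices. Hallstrom (2010) proposed removing shared zeros before applying the Wilcoxon test. Wang, Chen and Li (2021) extended this idea to a truncated Kruskal–Wallis test. They applied it with within-subject permutations to four time points of a Crohn's disease study, and found genera missed by the test of Friedman (1937). Friedman's test ranks within each subject, whereas the truncated test ranks all observations together. This raises the question of how much information the pooled ranks contain.

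Existing theory gives partial answers. For independent samples, normal scores are never less efficient than the $t$-test against a shift (Chernoff and Savage, 1958), and Chen and Loh (1992) proved a similar bound after a Box–Cox transformation. The $t$-test, however, can itself be far from optimal. Adaptive procedures reach the optimum for an unknown error density (Stein, 1956; Beran, 1974; Bickel, 1982), but they need measurements on the correct scale. So do aligned ranks (Hodges and Lehmann, 1962) and ranks of residuals (Ghosh et al., 2021). Efficient procedures on an unknown scale have been developed when the error law or a parametric copula is specified (Bickel, 1986; Segers, van den Akker and Werker, 2014).

In this paper, we leave the scale, the error law and the law of the subject effects unspecified. Under the conditions of Section 2, one exact rank-based test attains the power of an oracle who knows all three, provided each subject is measured at least three times (Theorem 2). Replacing the data by their ranks then costs nothing to first order. We know of no earlier scale-free test with this property. In contrast, the efficiency of the truncated Kruskal–Wallis test can be arbitrarily close to zero, and so can that of the analysis of variance after the best transformation (Proposition 1).

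The reason is that variation between subjects reveals the scale. The joint law of three ranks determines it up to an affine change (Theorem 1). We also show that the conclusion of Theorem 2 can fail with two measurements, and that it fails when the subject effects lie on a lattice (Theorem 3).

Our proofs use two earlier ideas. Identification from three conditionally independent measurements goes back to Kruskal (1977) and Hu and Schennach (2008). The closest result to Theorem 1 is that of Freyberger (2018), who identifies unknown transformations in panel models without zeros, under support and completeness conditions. Theorem 1 allows zeros and discrete subject effects. It also imposes no completeness condition on the competing model, which our construction requires. The second idea is to select, among all distributions that fit the data, one with small Fisher information (Huber, 1974; Donoho, 1988). Proofs are given in the Supplementary Materials.

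## 2. A fully efficient rank-based test for repeated measurements

### 2.1 Two-part mixed models with an unknown scale

Consider $n$ independent subjects, each measured under $K$ conditions, and let $N=nK$. Subject $i$ has latent effects $(\theta_i,B_i)\in[0,1]\times\mathbb R$, drawn from an arbitrary joint law. The errors $\varepsilon_{ij}$ are i.i.d. with law $F$, the $\xi_{ij}$ are i.i.d. uniform on $(0,1)$, and these three sets of variables are independent. Let

$$
Y_{ij}=B_i+\tau_j+\varepsilon_{ij},\qquad D_{ij}=1\{\xi_{ij}\le\theta_i\}\,1\{Y_{ij}>c\}.
\tag{1}
$$

Put $Z_{ij}=Y_{ij}$ if $D_{ij}=1$, and $Z_{ij}=c$ otherwise. We observe $X_{ij}=g(Z_{ij})$, where $g$ is an unknown strictly increasing function on $[c,\infty)$ with $g(c)=0$. We consider two mechanisms for the zeros.

- **Model I.** Here $c=-\infty$. The taxon is present with a subject-specific probability $\theta_i$, which may depend on $B_i$ in any way. Data without zeros correspond to $\theta_i\equiv1$.
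- **Model II.** Here $c=0$ and $\theta_i\in\{0,1\}$. A zero means that the subject does not carry the taxon, or that its abundance is below a detection limit.

We test $H_0:\tau=0$ against the local alternatives $\tau=\delta/\sqrt n$, where $\delta\in H=\{\delta\in\mathbb R^K:\sum_j\delta_j=0\}$. A common shift can be absorbed into $B_i$. We omit the subject index when convenient, and take expectations under $H_0$ unless stated otherwise.

A *model* $m$ consists of $F$ and the law of $(\theta,B)$, with $P(Z_1>c)>0$. Let $\chi_F$ be the characteristic function of $F$. We call $m$ *regular* if the following hold.

- **(R1)** The law of $Z=(Z_1,\dots,Z_K)$ is differentiable in quadratic mean at $\tau=0$, with score $\ell=(\ell_1,\dots,\ell_K)$.
- **(R2)** $\mathrm E\log(1+|B|+|\varepsilon_1|)<\infty$.
- **(R3)** In Model II, there is a positive integer $k$ with $|\chi_F(t)|\le ke^{-|t|/k}$ for all $t$.

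Condition (R1) holds whenever $F$ has finite Fisher information for location. Let $\mu$ be the law of $B$ given $\theta>0$. We call $\mu$ *lattice* if it is concentrated on a set $b_0+d\mathbb Z$, which includes point masses. Identification requires two further conditions.

- **(C1)** $F$ has a density, and $\chi_F$ is nonzero on a dense set.
- **(C2)** Either $F$ has support $\mathbb R$ and $\mu$ is not lattice, or the supports of $F$ and $\mu$ are both nondegenerate intervals.

All five conditions hold for normal, logistic, Gumbel and Student $t$ errors, including Cauchy errors, whenever $\mu$ is not lattice and $B$ has a logarithmic moment.

### 2.2 Identification of the scale from truncated ranks

Define the truncated ranks

$$
\hat U_{ij}=N^{-1}\#\{(k,l):0<X_{kl}\le X_{ij}\}.
$$

Zeros receive the value 0, and the other observations are ranked among themselves. The population version is $U_j=G(Z_j)$, where $G(z)=P(c<Z_1\le z)$. Let $p=P(Z_1>c)$, and let $Q(u)=\inf\{z\ge c:G(z)\ge u\}$. Then $Z_j=Q(U_j)$ almost surely, so $Q$ converts ranks to the additive scale.

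**Theorem 1.** *Let $m$ satisfy (C1) and (C2). Let $\tilde m$ be any model with the same zero mechanism under which $Z_1$ has no atom in $(c,\infty)$. In Model II, assume that both satisfy (R3). If $(U_1,U_2,U_3)$ has the same null law under $m$ and $\tilde m$, then*

$$
\tilde Q=\lambda Q+\lambda_0\quad\text{on }(0,p)
$$

*for some $\lambda>0$ and $\lambda_0\in\mathbb R$. In Model II, $\lambda_0=0$.*

### 2.3 The test

For an $n\times K$ array $a$ of scores, let $a^\circ$ be the array obtained by subtracting the row means. Denote its rows by $a_i^\circ$ and its Euclidean norm by $\|a^\circ\|$. Define

$$
S(a)=\sqrt{K-1}\,\frac{\sum_i a_i^\circ}{\|a^\circ\|}\in H,\qquad T(a)=|S(a)|^2,
\tag{2}
$$

with $S(a)=0$ if $a^\circ=0$. Within-subject ranks give Friedman's statistic. An oracle who knows $g$ and $m$, but not the individual $(\theta_i,B_i)$, would use the scores $\ell_{ij}=\ell_j(Z_i)$. We write $S_O=S(\ell)$ and $T_O=T(\ell)$.

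We estimate these scores from the ranks in three steps.

1. Let $\hat P_n$ be the empirical law of the vectors $(\hat U_{i1},\dots,\hat U_{iK})$, averaged over all $K!$ orders of the coordinates. Let $\hat C_n$ be its distribution function, and let $C_m$ be the null distribution function of $U$ under $m$. For the given zero mechanism, put
$$
\mathcal M_n=\{m\text{ regular}:\ \|C_m-\hat C_n\|_\infty\le n^{-1/3}\}.
$$

2. Choose $\hat m\in\mathcal M_n$ to minimize, to within $1/n$,
$$
\Omega(m)=I(m)+\mathrm E_m\log(1+|B|+|\varepsilon_1|)+\kappa(m),\qquad I(m)=\mathrm E_m\ell_1^2 .
\tag{3}
$$
Here $\kappa(m)=0$ in Model I, and $\kappa(m)$ is the smallest $k$ in (R3) in Model II. One choice is fixed for each of the finitely many possible $\hat C_n$.

3. Divide $[0,1]$ into $k_n=\lceil n^{1/(6K)}\rceil$ equal right-closed intervals, the first containing 0. This divides $[0,1]^K$ into cells $A$. With $\eta_n=2^Kn^{-1/3}$, let
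$$
\hat s(u)=\frac{\mathrm E_{\hat m}[\ell_1\,1\{U\in A\}]}{P_{\hat m}(U\in A)+\eta_n},\qquad u\in A.
\tag{4}
$$
Let $\hat a_{ij}$ be $\hat s$ evaluated at the ranks of subject $i$, with coordinates 1 and $j$ interchanged.

Under $\mathrm E_m$, the symbols $\ell$ and $U$ refer to the model $m$. If $\mathcal M_n$ is empty, set $\hat a=0$. The proposed statistics are

$$
S_R=S(\hat a),\qquad T_R=T(\hat a).
$$

We reject when $T_R$ exceeds its within-subject permutation critical value, with the usual randomization at equality. These permutations leave $\hat C_n$ unchanged, so the scores are computed only once.

### 2.4 Asymptotic power

Let $J=\frac12\mathrm E(\ell_1-\ell_2)^2$, which is positive for every regular model. Let $c_\alpha$ be the upper $\alpha$ quantile of $\chi^2_{K-1}$. Write $\beta(x)$ for the probability that a $\chi^2_{K-1}$ variable with noncentrality $x$ exceeds $c_\alpha$. The oracle test has limiting power $\beta(J|\delta|^2)$. The following standard lemma states its optimality.

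**Lemma 1.** *Fix a regular model and $g$, and let $\phi_n$ be any tests with $\limsup\mathrm E\phi_n\le\alpha$. For each $r>0$, their average power over $\{\delta\in H:|\delta|=r\}$ has upper limit at most $\beta(Jr^2)$. If their power tends to $\beta(J|\delta|^2)$ for every $\delta\in H$, then $\phi_n-1\{T_O>c_\alpha\}\to0$ in null probability.*

Our main result is that the ranks attain this bound.

**Theorem 2.** *Let $K\ge3$.*

*(a) The permutation test based on $T_R$ has size exactly $\alpha$ for every $n$, whenever subjects are independent and the measurements within each subject are exchangeable. Model (1) is not needed for this.*

*(b) For every $g$ and every regular model satisfying (C1) and (C2),*

$$
S_R-S_O\to0\quad\text{in probability}
$$

*under $H_0$ and under each local alternative. The test based on $T_R$ has limiting power $\beta(J|\delta|^2)$.*

*(c) Under the conditions of (b), fix a nonzero $\delta\in H$. The permutation test that rejects for large $\delta^\top S_R$ has limiting power $1-\Phi(z_\alpha-\sqrt J|\delta|)$ at $\delta$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. This is the limiting power of the oracle's Neyman–Pearson test.*

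In Model I the treatment may also change the prevalence. Suppose that it adds $\gamma_j/\sqrt n$ to the logit of $\theta_i$, with $\gamma\in H$. Assume in addition that $P(0<\theta<1)>0$ and that $F$ has finite Fisher information. The score for the $j$th logit shift is $D_j-\mathrm E(\theta\mid Z)$, which becomes $D_j-\bar D$ after centering. It is uncorrelated with $\ell$, because $\tau$ does not affect the law of $D$.

By Theorem 2, the oracle's score statistic for both parts is therefore $T_R+T(D)+o_P(1)$. Here $T(D)$ is Cochran's statistic. This gives an efficient repeated-measures version of the two-part test of Lachenbruch (2001).

### 2.5 Pitman's asymptotic relative efficiency of other tests

For a square-integrable transformation $\psi$, let $T_\psi$ be (2) with $a_{ij}=\psi(Z_{ij})$. This is an increasing function of the repeated-measures $F$ statistic for the transformed data. Its efficiency, the ratio of the noncentrality parameters, is

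$$
\mathrm{ARE}(T_\psi,T_R)=\frac{\{\mathrm E[\psi(Z_1)\ell_1]\}^2}{\frac12\mathrm E\{\psi(Z_1)-\psi(Z_2)\}^2\,J}\le1 .
\tag{5}
$$

Let $T_{tKW}$ be the truncated Kruskal–Wallis statistic, calibrated by within-subject permutations.

**Proposition 1.** *Consider Model I with $K\ge3$.*

*(a) If $\theta\in(0,1)$ is constant, $\varepsilon_j\sim N(0,1)$ and $B\sim N(0,\sigma^2)$ with $\sigma>0$, then*

$$
\mathrm{ARE}(T_{tKW},T_R)\le\frac{3}{4\pi\theta(1-\theta)(1+\sigma^2)} .
$$

*(b) There are regular models satisfying (C1) and (C2) for which $\sup_\psi\mathrm{ARE}(T_\psi,T_R)$ is arbitrarily small.*

With half of the observations zero and $\sigma=3$, the bound in (a) is below $0.1$. Part (b) shows that no choice of transformation can replace (4). An efficient score must in general depend on the other measurements of the same subject.

## 3. Two measurements and lattice subject effects

Call two regular models *twins* if they give the same null law of $X$ for suitable transformations $g$ and $\tilde g$. Their scores can then be regarded as functions of the same data. Let

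$$
\rho=\mathrm{Cor}(\ell_1-\ell_2,\ \tilde\ell_1-\tilde\ell_2).
$$

**Theorem 3.** *Consider Model I and let $\eta>0$.*

*(a) For $K=2$ there are twins with $\theta\equiv1$, both satisfying (C1) and (C2), such that $\rho^2<\eta$.*

*(b) For every $K\ge2$, every regular model in which $\mu$ is lattice and $F$ has finite Fisher information has a twin with $\rho^2<\eta$.*

*In both cases, any sequence of tests of asymptotic level $\alpha$ that attains the oracle power for all $\delta$ in one twin has limiting power $\beta(\rho^2\tilde J|\delta|^2)$ in the other. Its efficiency there is less than $\eta$.*

The theorem applies to all tests, including those that use the measured values. Part (a) rests on a duality: a pair with exponential errors on one scale has reflected exponential errors on another. Part (b) includes constant $\theta$ and $B$, which is the comparison of $K$ independent groups of equal size. Theorem 2 therefore has no counterpart for independent groups.

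## 4. Discussion

In the two-part mixed models studied here, three measurements per subject make the truncated ranks as informative as the abundances on their correct scale, to first order. Differences between subjects, usually regarded as a nuisance, are what identify that scale.

The results have several limitations. First, we give no practical algorithm for minimizing (3), and we make no claim about power in small samples. Second, the efficiency is local and holds for each fixed model, with no uniform rate. Third, exactness requires exchangeability within subjects, which excludes general serial correlation. Finally, the two zero mechanisms are treated separately. It remains open to combine them, and to characterize the models for which two measurements suffice.

---

# Supplementary Materials

## A. Basic properties

We use three standard facts about differentiability in quadratic mean (van der Vaart, 1998, Chapters 7 and 25). It is preserved by measurable maps, and the new score is the conditional expectation of the old one. It holds for the translation family of a density whose square root has a square-integrable weak gradient. Finally, it implies contiguity of the local alternatives, with log likelihood ratio

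$$
n^{-1/2}\sum_i\delta^\top\ell(Z_i)-\tfrac12J|\delta|^2+o_P(1)
=\sqrt J\,\delta^\top S_O-\tfrac12J|\delta|^2+o_P(1).
\tag{6}
$$

Here exchangeability gives $\mathrm{Var}(\delta^\top\ell)=J|\delta|^2$ and $\mathrm E\sum_j(\ell_j-\bar\ell)^2=(K-1)J$.

Let $\mathcal A$ be the algebra generated by smooth functions of one coordinate that are constant near $c$ and near $\infty$. By the Stone–Weierstrass theorem, it is uniformly dense in the continuous functions on $[c,\infty]^K$.

**Property 1.** *In a regular model,*

$$
\mathrm E[\psi(Z)\ell_j]=\mathrm E[\partial_j\psi(Z)],\qquad\psi\in\mathcal A.
\tag{7}
$$

*Moreover $J>0$, and on $(c,\infty)$ the law of $Z_1$ has a density bounded by $\sqrt{I(m)}$.*

*Proof.* Both sides of (7) equal the derivative of $\mathrm E_\tau\psi(Z)$ with respect to $\tau_j$ at zero. For the left side this follows from (R1), and for the right side from dominated convergence.

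Now let $\psi\in\mathcal A$ be a nondecreasing function of $z_1$ with $\psi(c)=0$. Then $\mathrm E\psi'(Z_1)\le\sqrt{I(m)}\int\psi'$, which gives the density bound. Also $\mathrm E[\psi(Z_1)(\ell_1-\ell_2)]=\mathrm E\psi'(Z_1)$, which is positive for some such $\psi$. Hence $J>0$. ∎

Call a score array *equivariant* if permuting the measurements of a subject permutes the corresponding row and leaves the other rows unchanged. By symmetry of (1), we may take $\ell$ to be equivariant. The function $\hat s$ is symmetric in its last $K-1$ arguments, so $\hat a$ is equivariant too.

**Property 2.** *Let $x_{ij}=x_j(Z_i)$ be equivariant and square-integrable, with $\mathrm E(x_1-x_2)^2>0$. Put $\rho_x=\mathrm{Cor}(x_1-x_2,\ell_1-\ell_2)$. Let $a$ be an equivariant array such that*

$$
\Big\|\frac{a^\circ}{\|a^\circ\|}-\frac{x^\circ}{\|x^\circ\|}\Big\|\to0
\tag{8}
$$

*in null probability. Then $S(a)-S(x)\to0$ in probability, and the permutation law of $S(a)$ converges in probability to the standard normal law on $H$. Both statements also hold under the local alternative $\delta$. Under that alternative, $S(a)$ converges in law to a standard normal vector on $H$ shifted by $\rho_x\sqrt J\delta$.*

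*Proof.* Condition on the unordered measurements of each subject. Under $H_0$, the rows are then permuted independently and uniformly. A uniformly permuted vector $v\in H$ has mean zero, and its covariance is $|v|^2/(K-1)$ times the identity on $H$.

The conditional expectation of $|S(a)-S(x)|^2$ is therefore $K-1$ times the square of the left side of (8). Since $\max_i|x_i^\circ|/\|x^\circ\|\to0$ almost surely, the Lindeberg theorem gives the permutation limit of $S(x)$, and hence that of $S(a)$. Contiguity transfers both statements to the alternative.

The limiting null covariance of $S(x)$ with (6) is $\rho_x\sqrt J\delta$. Le Cam's third lemma gives the last assertion. ∎

Taking $x_j=\psi(Z_j)$ gives (5), because $\mathrm E[\psi(Z_1)\ell_2]=0$.

## B. Proof of Theorem 1

In Model I, condition on $U_1,U_2,U_3>0$. This removes the zeros and reweights the law of $B$ by $\theta^3$. The reweighted law is equivalent to $\mu$. In Model II, give the index $*$ to subjects with $\theta=0$.

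In both cases we obtain an index $b\in\mathbb R\cup\{*\}$, with law $\nu$, given which the three measurements are i.i.d. Their law $P_b$ is that of $\max(b+\varepsilon,c)$ for real $b$, and $P_*$ is the point mass at $c$. Define $\tilde\nu$ and $\tilde P_b$ in the same way.

For bounded complex Borel functions $\psi$ on $[0,1]$, put

$$
L\psi(b)=\int\psi(G(z))\,P_b(dz),\qquad \tilde L\psi(b)=\int\psi(\tilde G(z))\,\tilde P_b(dz).
$$

In each model, every function of $Z_1$ is almost surely a function of $U_1$.

**Step 1: completeness of the first model.** Suppose $w\in L^1(\nu)$ and $\int w\,L\psi\,d\nu=0$ for all $\psi$. Let $\omega$ be the restriction of $w\,d\nu$ to $\mathbb R$. Then the convolution of $\omega$ with $F$ vanishes on $(c,\infty)$.

In Model II, its Fourier transform decays exponentially by (R3), so it has a real-analytic density. In both models it therefore vanishes on $\mathbb R$, and

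$$
\chi_F(t)\int e^{itb}\,\omega(db)=0\quad\text{for all }t.
\tag{9}
$$

By (C1) and continuity, $\omega=0$. Taking $\psi=1$ deals with the index $*$. Thus $w=0$. In particular, the range of $L$ is dense in $L^2(\nu)$.

**Step 2: an isometry.** The law of $(U_1,U_2)$ is the same in both models. Hence $V(L\psi)=\tilde L\psi$ extends to an isometry $V:L^2(\nu)\to L^2(\tilde\nu)$. Its range $\mathcal R$ is the closure of the range of $\tilde L$. Equality of the laws of the triples gives

$$
\int L\psi\;u_1\,\overline{u_2}\,d\nu=\int\tilde L\psi\;Vu_1\,\overline{Vu_2}\,d\tilde\nu .
\tag{10}
$$

This holds first for $u_1,u_2$ in the range of $L$, and then for all $u_1,u_2\in L^2(\nu)$ by continuity.

**Step 3: the isometry is onto.** Let $e_t(b)=e^{itb}$ for real $b$, and let $e_t(*)=0$. The argument leading to (9) also applies to $\tilde m$. It shows that every function orthogonal to $\mathcal R$ is orthogonal to $e_t$ whenever $\chi_{\tilde F}(t)\ne0$. Hence $e_t\in\mathcal R$ for all small $|t|$.

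Fix such a $t$. The function $e=e_t+1-e_0$ has modulus one and equals $Vu$ for some $u$. By (10), $\int L\psi\,(|u|^2-1)\,d\nu=0$ for all $\psi$. Step 1 gives $|u|=1$.

Equation (10) also gives $V^*(e\tilde L\psi)=uL\psi$, so

$$
\|V^*(e\tilde L\psi)\|=\|L\psi\|=\|e\tilde L\psi\|.
$$

The adjoint of an isometry preserves the norm only of vectors in the range of that isometry. Therefore $e\tilde L\psi\in\mathcal R$, and so $e\mathcal R\subset\mathcal R$.

It follows that all the powers $e^k=e_{kt}+1-e_0$ lie in $\mathcal R$. Thus $\mathcal R$ contains the constants and $e_t$ for every real $t$. These functions span a dense subspace of $L^2(\tilde\nu)$, so $V$ is onto.

Now (10) gives $V(L\psi\cdot u)=\tilde L\psi\cdot Vu$ for all $u$. By induction,

$$
\int\prod_{k=1}^rL\psi_k\,d\nu=\int\prod_{k=1}^r\tilde L\psi_k\,d\tilde\nu\qquad\text{for every }r .
$$

Bounded random vectors are determined in law by their moments. Hence the conditional law of $U_1$ given the index, viewed as a random probability measure, has the same distribution in both models.

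**Step 4: a functional equation.** Let $h=\tilde Q\circ G$. This map is nondecreasing. It is one-to-one on a set of full probability, since $Q(\tilde G(h(Z_1)))=Z_1$ almost surely.

By Step 3, for $\mu$-almost every $b$ there is a real $\tilde b$ such that $h$ carries $P_b$ to $\tilde P_{\tilde b}$. Comparing distribution functions gives $\tilde F(h(y)-\tilde b)=F(y-b)$ for $P_b$-almost every $y>c$. Since $\tilde F^{-1}(\tilde F(x))=x$ for $\tilde F$-almost every $x$,

$$
h(y)=\tilde b+h_0(y-b),\qquad h_0=\tilde F^{-1}\circ F,
$$

for $P_b$-almost every $y>c$.

Let $O$ be the interior of the support of $F$, which is an interval by (C2). Monotone functions that agree on a dense subset of an open interval have the same Stieltjes measure there. Therefore, for $\mu$-almost every $b$,

$$
dh(A)=dh_0(A-b)\qquad\text{for all Borel }A\subset(b+O)\cap(c,\infty).
\tag{11}
$$

**Step 5: solving the equation.** Suppose first that $O=\mathbb R$ and $\mu$ is not lattice. This is always the case in Model II, because $F$ then has a real-analytic density. Let

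$$
\Gamma=\{t\ge0:\ dh(A+t)=dh(A)\text{ for all Borel }A\subset(c,\infty)\}.
$$

This set is closed, and it is stable under sums and nonnegative differences. So $\Gamma\cup(-\Gamma)$ is a closed subgroup of $\mathbb R$. By (11), it contains all differences of points from a set of full $\mu$-measure. Since $\mu$ is not lattice, the subgroup is $\mathbb R$. Hence $dh$ is a multiple of Lebesgue measure on $(c,\infty)$.

In the remaining case, $c=-\infty$ and the support of $\mu$ is an interval. Let $\psi$ be smooth with compact support in $O$. By (11) and continuity, $\int\psi(y-b)\,dh(y)$ is constant for $b$ in the interior of that interval. Differentiating in $b$ shows that the distributional derivative of $dh$ vanishes on $b+O$. These sets cover the interior of the support of the nonzero part of $Z_1$, which is an interval. So $dh$ is a multiple of Lebesgue measure there.

In both cases $h(y)=\lambda y+\lambda_0$, and $\lambda>0$ because $h$ is one-to-one almost surely. Thus $\tilde Q=\lambda Q+\lambda_0$. In Model II, both positive parts have real-analytic densities and hence support $[0,\infty)$, which forces $\lambda_0=0$. ∎

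## C. Proof of Lemma 1

Along a subsequence, $(\phi_n,S_O)$ converges in law under $H_0$ to some $(\phi,S)$. Here $S$ is standard normal on $H$, $0\le\phi\le1$ and $\mathrm E\phi\le\alpha$. By (6) and Le Cam's third lemma, the power at $\delta$ tends to

$$
\mathrm E\big[\phi\exp\{\sqrt J\delta^\top S-J|\delta|^2/2\}\big].
$$

Its average over $|\delta|=r$ is $\mathrm E[\phi\,w(|S|)]$ for a positive, strictly increasing function $w$. By the Neyman–Pearson lemma this is at most $\beta(Jr^2)$, with equality only if $\phi=1\{|S|^2>c_\alpha\}$ almost surely. Every subsequence has a further subsequence of this kind, so both assertions follow. ∎

## D. Proof of Theorem 2

Under the assumptions of (a), the law of the data is invariant under within-subject permutations. The permutation test is therefore exact.

Parts (b) and (c) rest on the following lemma.

**Lemma 2.** *Let $K\ge3$, and let the true model $m_0$ be regular and satisfy (C1) and (C2). Almost surely under $H_0$, every subsequence has a further subsequence along which, for some $\lambda>0$,*

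$$
N^{-1}\sum_{i,j}(\hat a_{ij}-\ell_{ij}/\lambda)^2\to0 .
$$

Centering the rows is a contraction, and $\|\ell^\circ\|^2/n\to(K-1)J>0$. Normalization removes $\lambda$, so the lemma gives (8) for $a=\hat a$ and $x=\ell$ along the whole sequence. Property 2 with $\rho_x=1$ then gives (b) and the power in (c). By (6), this power is the Neyman–Pearson limit. It remains to prove the lemma.

**Step 1: the true model is eventually feasible.** Let $\Delta_n$ be the uniform distance between $C_{m_0}$ and the empirical distribution function of the vectors $(U_{i1},\dots,U_{iK})$. The Vapnik–Chervonenkis inequality gives $\Delta_n=O(\sqrt{\log n/n})$ almost surely.

We have $\max|\hat U_{ij}-U_{ij}|\le2\Delta_n$, and $\hat U_{ij}=0$ exactly when $U_{ij}=0$. So $1\{\hat U_{ij}\le u\}$ and $1\{U_{ij}\le u\}$ can differ only if $U_{ij}>0$ and $|U_{ij}-u|\le2\Delta_n$. The density of $U_1$ on $(0,1]$ is at most one. Hence $\|\hat C_n-C_{m_0}\|_\infty=O(\Delta_n)$, and $m_0\in\mathcal M_n$ for all large $n$.

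Write the true score as $\ell_1=s_0(U)$. Fix continuous functions $q_r$ on $[0,1]^K$ with $\mathrm E(q_r-s_0)^2(U)\to0$. From now on, fix a realization for which the preceding bounds hold, and for which the strong law holds for every $(q_r-s_0)^2$ in every order of the coordinates.

**Step 2: limits of the fitted models.** For large $n$ we have $\Omega(\hat m)\le\Omega(m_0)+1$. The fitted laws of $(\theta,B)$ and of $\varepsilon_1$ are therefore tight. Pass to a subsequence along which they converge weakly and $\kappa(\hat m)$ is constant. Denote the limit by $m_*$. It has the same zero mechanism and satisfies (R2) and (R3).

The map from $(\theta,B,\varepsilon,\xi)$ to $(D,Z)$ is almost surely continuous under $m_*$. Indeed $P(\xi_j=\theta)=0$, and in Model II the limiting error law has a density. Hence the law of $(D,Z)$ converges weakly.

The density bound in Property 1 is uniform along the subsequence and passes to the limit. So $G_{m_*}$ is continuous on $[c,\infty]$, and the monotone functions $G_{\hat m}$ converge to it uniformly. Consequently the law of $U$ converges weakly as well. Since $\|C_{\hat m}-C_{m_0}\|_\infty\to0$, we obtain $C_{m_*}=C_{m_0}$.

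By Theorem 1, the null law of $Z$ under $m_*$ is that of $\lambda Z+\lambda_0$ under $m_0$. This relation extends to the alternatives, with $\tau$ in $m_*$ corresponding to $\tau/\lambda$ in $m_0$:

- In Model I, the law under $\tau$ is obtained from the null law by shifting the nonzero coordinates.
- In Model II, the law under $\tau$ is determined by the null sub-density of $Y$ on the event $\theta=1$. By (R3), this sub-density is real-analytic on $\mathbb R^K$. It is therefore determined by its observable values on $(0,\infty)^K$.

Thus $m_*$ is regular, and its first score is $s_*(U)$, where $s_*=s_0/\lambda$.

**Step 3: the fitted information is not too large.** Since $C_{m_*}=C_{m_0}$, the model $m_*$ belongs to $\mathcal M_n$ for all large $n$. Hence $\Omega(\hat m)\le\Omega(m_*)+1/n$. The last two terms of (3) are lower semicontinuous under weak convergence. It follows that

$$
\limsup I(\hat m)\le I(m_*)=\mathrm E\,s_*^2(U).
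\tag{12}
$$

**Step 4: weak convergence of the fitted scores.** For $\psi\in\mathcal A$, equation (7) gives

$$
\mathrm E_{\hat m}[\psi(Z)\ell_1]=\mathrm E_{\hat m}\partial_1\psi(Z)\to\mathrm E_{m_*}\partial_1\psi(Z)=\mathrm E_{m_*}[\psi(Z)\ell_1].
$$

The quantities $\mathrm E_{\hat m}|\ell_1|$ are bounded, so the convergence extends to every continuous $\psi$ on $[c,\infty]^K$. Since $G_{\hat m}\to G_{m_*}$ uniformly,

$$
\mathrm E_{\hat m}[q(U)\ell_1]\to\mathrm E[q(U)s_*(U)]
\tag{13}
$$

for every continuous $q$ on $[0,1]^K$.

**Step 5: passage to the observed ranks.** For each cell $A$, let $v_A$ and $w_A$ be the numerator and denominator of (4). The definition of $\mathcal M_n$ and inclusion–exclusion give $|\hat P_n(A)-P_{\hat m}(U\in A)|\le\eta_n$. Hence

$$
0\le w_A-\hat P_n(A)\le2\eta_n,\qquad w_A\ge\eta_n .
$$

By the Cauchy–Schwarz inequality in each cell,

$$
\int\hat s^2\,d\hat P_n\le\sum_A\frac{v_A^2}{w_A}\le I(\hat m).
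\tag{14}
$$

Applying it across the cells gives

$$
\sum_A\Big|v_A-\int_A\hat s\,d\hat P_n\Big|\le2\eta_n\sum_A\frac{|v_A|}{w_A}\le2\{I(\hat m)\,k_n^K\eta_n\}^{1/2}\to0 .
$$

The oscillation of a continuous $q$ within the cells tends to zero uniformly. Together with (13) and (14), this yields $\int q\hat s\,d\hat P_n\to\mathrm E[q(U)s_*(U)]$. Expanding the square and using (12) and (14), we obtain

$$
\limsup\int(\hat s-q)^2\,d\hat P_n\le\mathrm E(s_*-q)^2(U).
$$

Take $q=q_r/\lambda$. By uniform continuity and the strong law, the empirical mean square of $q(\hat U)-s_*(U)$, averaged over coordinate orders, tends to $\mathrm E(s_*-q)^2(U)$. The triangle inequality now gives

$$
\limsup N^{-1}\sum_{i,j}(\hat a_{ij}-\ell_{ij}/\lambda)^2\le4\lambda^{-2}\,\mathrm E(s_0-q_r)^2(U).
$$

Letting $r\to\infty$ proves Lemma 2, and with it Theorem 2. ∎

## E. Proof of Proposition 1

**(a)** Let $n_j$ be the number of nonzero observations under condition $j$. The truncated test keeps $\max_jn_j$ observations under each condition. Subtract the mid-rank of the zeros from all ranks. A zero then has score 0, and a nonzero observation has score

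$$
N\hat U_{ij}+\tfrac12\Big(K\max_jn_j-\sum_jn_j-1\Big).
$$

Under $H_0$, both the second term and the differences $n_j-n_k$ are $O_P(\sqrt n)$. The second term thus contributes $O_P(n)$ to the centered rank sums, whose order is $n^{3/2}$. The same holds for permuted data. By Property 2, the test is asymptotically equivalent to that based on $T_\psi$ with $\psi=G$.

We now bound the terms of (5). First,

$$
\mathrm E[G(Z_1)\ell_1]=\int(G')^2=\frac{\theta^2}{2\sqrt{\pi(1+\sigma^2)}}.
$$

Restricting to $D_1\ne D_2$ gives $\frac12\mathrm E(U_1-U_2)^2\ge\theta^3(1-\theta)/3$. On the event $D_1=D_2=1$ we have $\ell_1-\ell_2=\mathrm E(\varepsilon_1-\varepsilon_2\mid Z)=\varepsilon_1-\varepsilon_2$, so $J\ge\theta^2$. Substitution gives the bound.

**(b)** Let $\theta\equiv1$. Let $B$ have density $\cos^2(\pi b/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Let the error density $f$ be proportional to $(2+\cos tx)\varphi(x)$, where $\varphi$ is the standard normal density. Then $f\ge\varphi/3$, the function $\chi_F$ is positive, and $\chi_F(t)\ge1/6$. All the conditions of Theorem 2 hold.

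Convolution does not increase Fisher information. The numerator of (5) is therefore at most $\pi^2\mathrm{Var}\,\psi(Y_1)$. For $|b|\le1$ we have $f(y-b)\ge\varphi(|y|+1)/3$, so

$$
\tfrac12\mathrm E\{\psi(Y_1)-\psi(Y_2)\}^2\ge\tfrac13\{1-\Phi(1)\}\,\mathrm{Var}\,\psi(Y_1).
$$

Thus (5) is at most an absolute constant divided by $J$, uniformly in $\psi$. Finally,

$$
\sqrt{2J}\ge\mathrm E[(\ell_1-\ell_2)\sin t(Y_1-Y_2)]=2t\,\chi_F(t)^2\ge t/18 .
$$

Let $t\to\infty$. ∎

## F. Proof of Theorem 3

By Lemma 1, a test that attains the oracle power in one twin differs from $1\{T_O>c_\alpha\}$ by $o_P(1)$ under the common null law. By contiguity, the same is true under the local alternatives of the other twin. Property 2, applied in that twin with $x=\ell$, gives the limiting power $\beta(\rho^2\tilde J|\delta|^2)$. It remains to construct the twins.

**(a)** For $0<r\le1/2$, let $w$ equal $3$ on $(-\infty,0)$, $1/r$ on $[0,r]$, and $3/2$ on $(r,\infty)$. Put

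$$
M(x)=M_0\exp\Big(\int_0^xw\Big).
$$

Choose $M_0$ so that $e^{-2b}M'(b)$ is a probability density. As $r\to0$, the constant $M_0$ stays bounded away from zero and infinity. Let $B$ have this density, and let the errors be standard exponential. Then $(Y_1,Y_2)$ has density

$$
e^{-x-y}M(x\wedge y),
$$

and hence $\ell_1-\ell_2=\mathrm{sign}(Y_1-Y_2)\,w(Y_1\wedge Y_2)$.

Let $A(x)=\int_{-\infty}^xe^{-t}M(t)\,dt$. Since $w\ge3/2$, the function $h=\log A$ is an increasing bijection of $\mathbb R$. A change of variables shows that $(h(Y_1),h(Y_2))$ has density

$$
e^{z_1+z_2}\tilde M(z_1\vee z_2),\qquad\tilde M=1/(M\circ h^{-1}).
$$

The function $\tilde M$ decreases to zero. This is therefore the density of $(\tilde B-E_1,\tilde B-E_2)$, where the $E_j$ are independent standard exponentials and $\tilde B$ is independent of them with density $-e^{2b}\tilde M'(b)$. That function integrates to one because the joint density does. We obtain a second model, with $\tilde g=g\circ h^{-1}$ and

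$$
\tilde\ell_1-\tilde\ell_2=\mathrm{sign}(Y_1-Y_2)\,(wv)(Y_1\vee Y_2),\qquad
v(x)=\frac{A(x)}{A'(x)}=\int_{-\infty}^xe^{-\int_t^x(w-1)}dt .
$$

Here $0<v\le2$, and $v=1/2$ on $(-\infty,0)$.

Both joint densities have Lipschitz logarithms, so (R1) holds. Both subject effects have full support and exponential tails. The error characteristic functions are $1/(1\mp it)$. The two models are thus regular and satisfy (C1) and (C2).

Given $B$, the $Y_j$ are independent with densities at most one, so $\mathrm E[w(Y_j)\mid B]\le4$. Therefore

$$
0\le\mathrm E[(\ell_1-\ell_2)(\tilde\ell_1-\tilde\ell_2)]\le2\,\mathrm E[w(Y_1)w(Y_2)]\le32 .
$$

The minimum $Y_1\wedge Y_2$ has density $2e^{-2x}M(x)$, so $\mathrm E(\ell_1-\ell_2)^2\ge2M_0/(er)$. Also

$$
\mathrm E(\tilde\ell_1-\tilde\ell_2)^2\ge\tfrac94P(Y_1\vee Y_2<0)=\tfrac94M_0 .
$$

Hence $\rho^2=O(r)$, which proves (a).

**(b)** Absorb a constant into the errors, and set $B=0$ when $\theta=0$. We may then assume that $B\in d\mathbb Z$ for some $d>0$. For a positive integer $k$, let

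$$
t=2\pi k/d,\qquad v(y)=1+\tfrac12\sin ty,\qquad h(y)=\int_0^y\frac{dx}{v(x)} .
$$

The map $h$ is bi-Lipschitz, and periodicity gives $h(B+\varepsilon_j)=h(B)+h(\varepsilon_j)$. Take $(\theta,h(B))$, the errors $h(\varepsilon_j)$ and the transformation $g\circ h^{-1}$ as the second model.

If $f$ is the original error density, the new one satisfies $\tilde f(h(x))=f(x)v(x)$. Its location score is $-vf'/f-v'$, which is square-integrable. So the second model is regular. Since $v(\varepsilon_j)=v(Y_j)$ and $v'(\varepsilon_j)=v'(Y_j)$, conditioning on the data gives

$$
\tilde\ell_j=D_j\{v(Y_j)\ell_j-v'(Y_j)\}.
$$

Consequently, as $k\to\infty$,

$$
t^{-1}(\tilde\ell_1-\tilde\ell_2)=-\tfrac12(D_1\cos tY_1-D_2\cos tY_2)+O(t^{-1})\quad\text{in }L^2 .
$$

The pair $(Y_1,Y_2)$ has a density. By the Riemann–Lebesgue lemma, the right side converges weakly to zero in $L^2$, while its second moment tends to $\mathrm E\theta/4>0$. Its correlation with the fixed variable $\ell_1-\ell_2$ therefore tends to zero. This proves (b). ∎
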